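\documentclass[authoryear,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\R}{\mathbb{R}}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newdefinition{rmk}{Remark}
\newdefinition{defi}{Definition}
\newdefinition{assum}{Assumption}

\begin{document}

\begin{frontmatter}
\title{State prediction in disturbed LTI systems: Learning the almost periodic part of the disturbance outside a sparse set of instants}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
High-order observers predict the state of a disturbed LTI system with an ultimate error proportional to the size of a derivative $w$ of the disturbance. Here, that size is replaced by the asymptotic distance $d$ from $w$ to the almost periodic functions. The observer constant is replaced by a minimax constant $\rho$, which never exceeds it. The output is assumed noise-free, the augmented model observable, and the plant free of invariant zeros on the imaginary axis. For every $f$ with $f(t)/\log t\to\infty$, a nonlinear predictor with growing memory is constructed that knows no frequency, amplitude or bound of the disturbance. Its asymptotic error is at most $\rho d$ once at most $f(t)$ of the first $t$ sampling instants are discarded, and at most $3\rho d$ when none is. For minimum-phase plants, and also for errors in the maximum norm, this is sharp: $\rho$ cannot be lowered if $f(t)=o(t)$, it must be doubled if $f(t)=O(\log t)$, and the factor $3$ cannot be lowered if $f$ is polylogarithmic.
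\end{abstract}
\end{frontmatter}

\section{Introduction}
The subject of this paper is the prediction of $x(t+T)$, for a fixed horizon $T\geq0$, in the system
\begin{equation}\label{eq:sys}
\dot x(t)=Ax(t)+B_uu(t-h)+B_\omega\omega(t),\qquad y(t)=C_xx(t)+D_\omega\omega(t),
\end{equation}
where $x(t)\in\R^n$ is the state, $u$ a known input with delay $h\geq0$, $\omega(t)\in\R^q$ an unknown disturbance and $y$ the measured output. The error of a prediction made at time $t$ is denoted by $e(t)\triangleq x(t+T)-\hat x(t+T)$.

Such predictions are the basis of input-delay compensation \citep{MO,Art}. Their accuracy is limited by the disturbance acting on $[t,t+T]$, which has not yet affected the output.

Several methods estimate this contribution. \citet{Lec} add the most recent observed error to the nominal prediction, and \citet{Sanz} extrapolate the disturbance by a Taylor expansion. \citet[Thm.~2]{CG} estimate $x,\omega,\dots,\omega^{(r)}$ with one Luenberger observer. If $\norm{\omega^{(r+1)}}\leq\epsilon_r$, they obtain, in the Euclidean norm,
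\begin{equation}\label{eq:CG}
\limsup_{t\to\infty}\norm{e(t)}\leq c_{\rm obs}\,\epsilon_r,\qquad c_{\rm obs}\triangleq\frac{\mu T^{r+2}}{(r+2)!}+\frac1{\sqrt{2\alpha\delta}},
\end{equation}
where $\mu$ depends on the plant and $\alpha,\delta$ come from an LMI design. \citet{AL} give a discrete-time counterpart. The bound \eqref{eq:CG} vanishes only for polynomial disturbances.

Unknown frequencies are usually handled by adaptive internal models with finitely many harmonics; see \citet{BK} for systems with input delay, and \citet{HH,LW} for recent work. In statistics, \citet{GN} and \citet{Ost} adapt to unknown differential or difference equations under Gaussian noise, up to factors that depend on their order.

This paper improves \eqref{eq:CG} for the same class of disturbances, provided that no invariant zero lies on the imaginary axis. Let $d\leq\epsilon_r$ be the asymptotic distance from $\omega^{(r+1)}$ to the almost periodic functions, and let $\rho\leq c_{\rm obs}$ be the minimax constant of prediction from finite windows. A single predictor satisfies, at the sampling instants,
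\begin{equation}\label{eq:main}
\limsup_{t\to\infty,\ t\notin E}\norm{e(t)}\leq\rho\,d,\qquad \limsup_{t\to\infty}\norm{e(t)}\leq3\rho\,d.
\end{equation}
The set $E$ eventually contains at most $f(t)$ of the first $t$ instants, for any prescribed $f$ with $f(t)/\log t\to\infty$. Matching lower bounds are proved for minimum-phase plants in any norm, and for all the plants considered in the maximum norm. In those cases, the first bound in \eqref{eq:main} is the best that could be guaranteed if the almost periodic part were known in advance.

Section~\ref{sec:pre} gives the assumptions. Section~\ref{sec:guess} turns any guess of $\omega^{(r+1)}$ into a prediction, and Section~\ref{sec:learn} learns the guess from data. Section~\ref{sec:low} proves the lower bounds. Comparisons and conclusions follow in Sections~\ref{sec:comp} and~\ref{sec:con}.

\section{Preliminaries}\label{sec:pre}
An arbitrary norm is fixed on the state space $\R^n$. All other vectors carry the Euclidean norm, and $\norm g_I\triangleq\sup_{t\in I}\norm{g(t)}$. With $w\triangleq\omega^{(r+1)}$ and $\eta\triangleq(x,\omega,\dots,\omega^{(r)})$, system \eqref{eq:sys} takes the form
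\begin{equation}\label{eq:aug}
\dot\eta(t)=\bar A\eta(t)+\bar B_uu(t-h)+\bar B_\omega w(t),\qquad y(t)=\bar C\eta(t).
\end{equation}

\begin{assum}\label{a1}
The function $w$ is continuous and $\norm w_{[0,\infty)}\leq\epsilon_r$ for some unknown $\epsilon_r<\infty$.
\end{assum}
\begin{assum}\label{a2}
At time $t$, the predictor knows $y$ on $[0,t]$ and the locally integrable input $u$ on $[-h,t+T-h]$.
\end{assum}
\begin{assum}\label{a3}
The pair $(\bar A,\bar C)$ is observable.
\end{assum}
\begin{assum}\label{a4}
The matrix $R(s)\triangleq\left[\begin{smallmatrix}sI-A&-B_\omega\\C_x&D_\omega\end{smallmatrix}\right]$ has full column rank on the imaginary axis.
\end{assum}

Asms.~\ref{a1}--\ref{a3} are those of \citet{CG}, except that $u$ need not be piecewise constant. The points where $R$ loses column rank are the invariant zeros. The plant is \emph{minimum-phase} if all of them, if any, have negative real part.

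A predictor is any rule mapping the data of Asm.~\ref{a2} to $\hat x(t+T)$. The sampling period of the controller is taken as the time unit, so predictions are evaluated at the \emph{instants} $t=1,2,\dots$

\begin{defi}
Let $\mathcal S$ be the set of finite sums of $\R^q$-valued sinusoids with arbitrary real frequencies. Set
\[
\epsilon\triangleq\limsup_{\tau\to\infty}\norm{w(\tau)},\qquad d\triangleq\inf_{s\in\mathcal S}\ \limsup_{\tau\to\infty}\norm{w(\tau)-s(\tau)},
\]
where $\tau$ is real.
\end{defi}

Thus $d\leq\epsilon\leq\epsilon_r$. The uniform limits of members of $\mathcal S$ are the almost periodic functions, and they have $d=0$.

\begin{defi}
Let $a,b\geq0$ and let $f$ be a nonnegative function. A predictor \emph{guarantees $a\epsilon+bd$ with budget $f$} if the following holds. For every initial state, input and disturbance satisfying Asm.~\ref{a1}, there is a set $E$ of instants such that $\#(E\cap[0,t])\leq f(t)$ for all large $t$ and
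\[
\limsup_{t\to\infty,\ t\notin E}\norm{e(t)}\leq a\epsilon+bd .
\]
\end{defi}

Budget $0$ corresponds to an ordinary ultimate bound, such as \eqref{eq:CG}.

A \emph{trajectory} is a solution $z=(\eta,w)$ of \eqref{eq:aug} with $u=0$ and continuous $w$, which is called its input. Write $|z(t)|\triangleq\norm{x(t)}+\norm{\eta(t)}+\norm{w(t)}$, and let $\mathcal Z$ be the space of trajectories on $\R$ with zero output. The next lemma collects standard facts on zero dynamics.

\begin{lem}\label{lem:zero}
Under Asm.~\ref{a3}, $R(0)$ has full column rank and $\mathcal Z$ is finite-dimensional. On any nondegenerate compact interval $I$, every trajectory with zero output is the restriction of a member of $\mathcal Z$, and $\norm w_I$ is a norm on $\mathcal Z$.

If Asm.~\ref{a4} also holds, each $\zeta\in\mathcal Z$ is the sum of a stable part $\zeta^-\in\mathcal Z$ and an antistable part $\zeta^+\in\mathcal Z$. There are constants $C,\lambda>0$ such that, if $w$ is the input of $\zeta$ and $t_2\geq t_1+1$,
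\begin{equation}\label{eq:dich}
\begin{aligned}
|\zeta^-(t)|&\leq Ce^{-\lambda(t-t_1)}\norm w_{[t_1,t_2]},&& t\geq t_1,\\
|\zeta^+(t)|&\leq Ce^{-\lambda(t_2-t)}\norm w_{[t_1,t_2]},&& t\leq t_2.
\end{aligned}
\end{equation}
For minimum-phase plants, $\zeta^+=0$.
\end{lem}
\begin{proof}
See \ref{app:A}.
\end{proof}

In particular, among the solutions that reproduce a given output on $I$, there is one with least $\norm w_I$. It will be called the \emph{least-input solution}, ties being broken by a fixed rule.

\begin{rmk}
Asm.~\ref{a4} is necessary for \eqref{eq:main}. Suppose that $R(\mathrm i\Omega)(x_0,\omega_0)=0$ with $(x_0,\omega_0)\neq0$. Then $x_0\neq0$, because $R(0)$ has full column rank. The real and imaginary parts of $e^{\mathrm i\Omega t}(x_0,\omega_0)$ have $y=0$ and $d=0$, as does the zero solution. The error cannot tend to zero for all three.
\end{rmk}

\section{Prediction from a guess of $w$}\label{sec:guess}
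Every trajectory satisfies
\begin{equation}\label{eq:sol}
x(T)=K\eta(0)+\int_0^TG(T-s)w(s)\,ds,\qquad G(s)\triangleq\int_0^se^{A(s-\tau)}B_\omega\frac{\tau^r}{r!}\,d\tau,
\end{equation}
where $K$ consists of the first $n$ rows of $e^{\bar AT}$. This is the decomposition of \citet{CG}, whose constant $\mu$ is the supremum of $(r+1)!\norm{G(s)}/s^{r+1}$ on $(0,T]$.

Two constants are now defined in the manner of optimal recovery \citep{MR}. Let $\rho$ be the infimum of the numbers $c\geq0$ for which there are $\ell>0$ and a map $\Psi$ such that all trajectories on $[-\ell,T]$ satisfy
\begin{equation}\label{eq:rho}
\norm{x(T)-\Psi(y|_{[-\ell,0]})}\leq c\norm w_{[-\ell,T]}.
\end{equation}
The window length $\ell$ can always be increased. Let also
\begin{equation}\label{eq:rho0}
\rho_0\triangleq\sup\big\{\norm{x(T)}:\ \norm w_{(-\infty,T]}\leq1,\ y=0\text{ on }(-\infty,0]\big\},
\end{equation}
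the supremum being over trajectories on $(-\infty,T]$.

\begin{lem}\label{lem:rho}
Under Asm.~\ref{a3}:
\begin{enumerate}
\item[(a)] $\rho_0\leq\rho<\infty$. In the Euclidean norm, $\rho\leq c_{\rm obs}$ for every design in \eqref{eq:CG}.
\item[(b)] If Asm.~\ref{a4} holds, then $\rho\leq2\rho_0$ in any norm, and $\rho=\rho_0$ in the maximum norm.
\item[(c)] If the plant is minimum-phase, then, in any norm, with dual norm $\norm\cdot_*$,
\[
\rho=\rho_0=\max_{\norm\nu_*\leq1}\int_0^T\norm{G(s)^\top\nu}\,ds.
\]
\end{enumerate}
\end{lem}
\begin{proof}
See \ref{app:A}.
\end{proof}

A continuous guess $v$ of $w$ on the window $W_t\triangleq[t-\ell,t+T]$ can be treated as a known input. Let $x_v,y_v$ be the response of \eqref{eq:aug} to $u$ and $v$, with zero state at $t-\ell$. Subtracting it from the true solution leaves a trajectory with input $w-v$, to which \eqref{eq:rho} applies. This gives the following statement.

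\begin{thm}\label{thm:guess}
Let Asms.~\ref{a1}--\ref{a3} hold, let $c>\rho$, and take $\ell,\Psi$ as in \eqref{eq:rho}. For $t\geq\ell$ and any continuous guess $v$, the prediction
\[
\xi_v(t)\triangleq x_v(t+T)+\Psi\big((y-y_v)(t+\cdot)|_{[-\ell,0]}\big)
\]
satisfies $\norm{x(t+T)-\xi_v(t)}\leq c\norm{w-v}_{W_t}$.
\end{thm}

Take $v=0$ and let $c$ decrease to $\rho$ slowly enough that $\ell\leq t/2$. This already guarantees $\rho\epsilon$ with budget $0$, even without Asm.~\ref{a4}.

\section{A predictor that learns the guess}\label{sec:learn}
Asms.~\ref{a1}--\ref{a4} are in force from now on. Guesses will be tested against a reconstruction of the past. Let $\tilde w_t$ be the input of the least-input solution of \eqref{eq:aug} on $[0,t]$. That solution differs from the true one by a member of $\mathcal Z$ whose input is bounded by $2\epsilon_r$ on $[0,t]$.

For each integer $m\geq1$, put $c_m\triangleq\rho+1/m$. Fix an integer $\ell_m\geq\max\{T,1\}$ that is an admissible window length for $c_m$ and satisfies $4Ce^{-\lambda\ell_m}\leq m^{-2}$. Then \eqref{eq:dich} gives
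\begin{equation}\label{eq:rec}
\norm{\tilde w_t-w}_{[\ell_m,\,t-\ell_m]}\leq1/m\qquad\text{whenever }m\geq\epsilon_r .
\end{equation}
Once $m$ is specified, $W_t$ and $\xi_v$ refer to $c_m$ and $\ell_m$.

Let $\mathcal S_m$ consist of the sums $\sum_{i=1}^m(a_i\cos\Omega_it+b_i\sin\Omega_it)$ in which the frequencies and the entries of $a_i,b_i\in\R^q$ lie in $[-m,m]$. These sets increase to $\mathcal S$.

\begin{lem}\label{lem:S}
For every $m$, there are a finite set $\mathcal T_m\subset[2\ell_m,\infty)$ and a constant $C_m$ such that:
\begin{enumerate}
\item[(a)] Any $n+1$ of the sets
\[
J_m(s)\triangleq\{\tau\in\mathcal T_m:\norm{s-s(\cdot-\tau)}_\R\leq1/m\},\qquad s\in\mathcal S_m,
\]
have a common element.
\item[(b)] For each $L\geq2$, there is $\mathcal N\subset\mathcal S_m$, with $\log\#\mathcal N\leq C_m\log L$, such that every member of $\mathcal S_m$ is within $1/m$ of a member of $\mathcal N$ on $[0,L^2]$.
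\end{enumerate}
\end{lem}
\begin{proof}
(a) At most $(n+1)m$ frequencies are involved. For any integer $Q\geq1$, Dirichlet's approximation theorem gives an integer $1\leq k\leq Q^{(n+1)m}$ such that every $2k\ell_m\Omega_i$ is within $2\pi/Q$ of $2\pi\mathbb Z$. The coefficients are bounded, so $\tau=2k\ell_m$ works for some $Q$ that depends only on $m$ and $q$.

(b) The map from the $(2q+1)m$ parameters to $C([0,L^2])$ is Lipschitz, with constant at most $L^2$ times a number independent of $L$. A uniform grid of parameters therefore suffices, and its size is polynomial in $L$.
\end{proof}

Put $H_m\triangleq\ell_m+\max\mathcal T_m$. For $t\geq2H_m$ and $\tau\in\mathcal T_m$,
\begin{equation}\label{eq:win}
W_t\subset[t/2,\,t+\ell_m],\qquad W_t-\tau\subset[t/2,\,t-\ell_m]\subset[\ell_m,\,t-\ell_m].
\end{equation}

The predictor adapts the halving algorithm of online learning \citep{Lit}, with a centerpoint in place of the majority vote. By the centerpoint theorem \citep{Rado,Mat}, every finite nonempty family of points in $\R^n$ admits a point such that each closed half-space containing it contains at least a fraction $1/(n+1)$ of the family, counted with multiplicity. Such a point lies in the convex hull of the family.

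Let $f(t)/\log t\to\infty$. Choose a nondecreasing function $F$ such that
\begin{equation}\label{eq:F}
2\ell_m(m^2+4)\big(1+(n+1)C_m\log L\big)\leq F(m)\log L\qquad\text{for all }L\geq2.
\end{equation}
Set $L_j\triangleq2^{2^j}$, and call the instants $L_j\leq t<L_{j+1}=L_j^2$ \emph{block} $j$. Let $m_j$ be the largest $m\leq j$ such that
\begin{equation}\label{eq:mj}
2H_m\leq L_j,\qquad 3F(m)\leq\inf_{t\geq L_j}\frac{f(t)}{\log t}.
\end{equation}
It exists for large $j$, is nondecreasing and tends to infinity. In the earlier blocks the prediction is set to zero. None of these choices involves the disturbance.

In block $j$, write $m=m_j$, and let $\mathcal N_j$ be given by Lemma~\ref{lem:S}(b) with $L=L_j$. At instant $t$ the predictor performs three steps:
\begin{enumerate}
\item For each level $D\in\{0,1/m,2/m,\dots\}$, let $\mathcal A_t(D)$ be the set of $v\in\mathcal N_j$ such that
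\[
\norm{\tilde w_{t'}-v}_{[L_j/2,\ t'-\ell_m]}\leq D\quad\text{at all instants }t'\in[L_j,t].
\]
\item Let $D_t$ be the lowest level for which this set is nonempty.
\item Let $\hat x(t+T)$ be a centerpoint of the family $\xi_v(t)$, $v\in\mathcal A_t(D_t)$.
\end{enumerate}

The level $D_t$ is controlled by every $s\in\mathcal S$. Indeed, take $j$ so large that $s\in\mathcal S_m$ and $m\geq\epsilon_r$, and put $\Delta_j(s)\triangleq\norm{w-s}_{[L_j/2,\infty)}$. By \eqref{eq:rec}, a member of $\mathcal N_j$ within $1/m$ of $s$ passes the tests of every level $D\geq\Delta_j(s)+2/m$. Hence, throughout the block,
\begin{equation}\label{eq:level}
D_t\leq\Delta_j(s)+3/m.
\end{equation}

\begin{lem}\label{lem:count}
Let $E$ be the set of instants at which $\norm{e(t)}>c_m(D_t+1/m)$, where $m$ is the index used at $t$. Then $\#(E\cap[0,t])\leq f(t)$ for all large $t$.
\end{lem}
\begin{proof}
Consider a block $j$ with $m=m_j\geq\epsilon_r$. By \eqref{eq:level} with $s=0$, at most $m^2+4$ levels are used in it. Fix one of them, $D$, and let $t\in E$ be an instant of the block with $D_t=D$.

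The prediction lies outside the closed ball with center $x(t+T)$ and radius $c_m(D+1/m)$. Some closed half-space therefore contains the prediction and misses the ball. By the centerpoint property and Theorem~\ref{thm:guess}, at least a fraction $1/(n+1)$ of the guesses $v\in\mathcal A_t(D)$ satisfy
\[
\norm{w-v}_{W_t}>D+1/m.
\]
For any instant $t'\geq t+2\ell_m$ of the block, \eqref{eq:win} gives $W_t\subset[L_j/2,t'-\ell_m]$. By \eqref{eq:rec}, those guesses fail the test at $t'$. The sets $\mathcal A_t(D)$ decrease with $t$, so
\[
\#\mathcal A_{t'}(D)\leq\tfrac n{n+1}\,\#\mathcal A_t(D).
\]

From the instants of $E$ in this block that use level $D$, select a subsequence with gaps at least $2\ell_m$ containing at least a fraction $1/(2\ell_m)$ of them. The set $\mathcal A_t(D)$ is nonempty at each selected instant. Hence the subsequence has at most $1+(n+1)\log\#\mathcal N_j$ terms. By \eqref{eq:F}, the whole block contains at most $F(m_j)\log L_j$ instants of $E$.

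Finally, $\sum_{i\leq j}\log L_i\leq2\log L_j$. For $t$ in block $j$, \eqref{eq:mj} therefore gives
\[
\#(E\cap[0,t])\leq O(1)+2F(m_j)\log t\leq O(1)+\tfrac23f(t),
\]
where $O(1)$ accounts for finitely many initial blocks. Since $f(t)\to\infty$, the claim follows.
\end{proof}

\begin{lem}\label{lem:peak}
Let $s\in\mathcal S$. For all large $j$, every instant of block $j$ satisfies $\norm{e(t)}\leq c_m(3\Delta_j(s)+6/m)$, where $m=m_j$.
\end{lem}
\begin{proof}
Take $v\in\mathcal A_t(D_t)$ and, by Lemma~\ref{lem:S}(a), a delay $\tau\in J_m(s)\cap J_m(v)$. By \eqref{eq:win}, the guess $v$ has been tested on $W_t-\tau$. Together with \eqref{eq:rec}, this gives
\[
\norm{s-v}_{W_t}\leq\norm{s-v}_{W_t-\tau}+2/m\leq\Delta_j(s)+D_t+3/m.
\]
By \eqref{eq:level}, $\norm{w-v}_{W_t}\leq3\Delta_j(s)+6/m$. Theorem~\ref{thm:guess} gives the stated bound for each $\xi_v(t)$, and the prediction lies in their convex hull.
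\end{proof}

As $j\to\infty$, one has $c_{m_j}\to\rho$ and $\Delta_j(s)\to\limsup_{\tau\to\infty}\norm{w(\tau)-s(\tau)}$. Taking the infimum over $s$ in \eqref{eq:level} and in Lemma~\ref{lem:peak}, and using Lemma~\ref{lem:count}, establishes the main result.

\begin{thm}\label{thm:main}
Let Asms.~\ref{a1}--\ref{a4} hold and let $f(t)/\log t\to\infty$. The predictor defined by steps 1--3 guarantees $\rho d$ with budget $f$. The same predictor guarantees $3\rho d$ with budget $0$.
\end{thm}

\subsection{A design without exceptional instants}
If only the bound valid at all instants matters, a different selection rule does better. As in repetitive control \citep{Hara}, it uses delayed copies of the disturbance as guesses, although here no period is known.

Fix $\theta\in[0,1]$. For large $t$, let $m$ be the largest integer $m\leq t$ with $2H_m\leq t$; it tends to infinity with $t$. Define $v_\tau\triangleq\theta\,\tilde w_t(\cdot-\tau)$ on $W_t$, for $\tau\in\mathcal T_m$, and choose
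\begin{equation}\label{eq:helly}
\hat x(t+T)\in\bigcap_{s\in\mathcal S_m}\operatorname{conv}\{\xi_{v_\tau}(t):\tau\in J_m(s)\}.
\end{equation}
Only finitely many polytopes occur, and any $n+1$ of them intersect by Lemma~\ref{lem:S}(a). By Helly's theorem \citep{Mat}, they all intersect.

Fix $s\in\mathcal S$. For large $t$ and $\tau\in J_m(s)$, \eqref{eq:rec} and \eqref{eq:win} give
\[
\norm{w-v_\tau}_{W_t}\leq(1-\theta)\norm w_{[t/2,\infty)}+2\theta\big(\norm{w-s}_{[t/2,\infty)}+1/m\big).
\]
By Theorem~\ref{thm:guess} and convexity, $\norm{e(t)}$ is at most $c_m$ times the right-hand side. Letting $t\to\infty$ and minimizing over $s$ yields:

\begin{thm}\label{thm:all}
Under Asms.~\ref{a1}--\ref{a4}, the predictor \eqref{eq:helly} guarantees $(1-\theta)\rho\epsilon+2\theta\rho d$ with budget $0$.
\end{thm}

\section{Lower bounds on the prediction error}\label{sec:low}
The lower bounds use trains of pulses, each of which is invisible when the corresponding prediction is made. Set $u=0$, fix a predictor, and let $0<\kappa<1$.

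Choose a trajectory $z^*=(\eta^*,w^*)$ admissible in \eqref{eq:rho0} with $\norm{x^*(T)}\geq\rho_0-\kappa$. Continue $w^*$ linearly to zero on $[T,T+1]$, and by zero afterwards. Letting $t_1\to-\infty$ in \eqref{eq:dich} shows that the past of $z^*$ has no stable part. Thus $z^*$ decays exponentially at $-\infty$.

For a large integer $P$, multiplying $w^*$ by a cutoff therefore gives a continuous function $p$, supported in $(-P/2,P/2)$, such that
\begin{equation}\label{eq:P}
\norm p_\R\leq1,\qquad\sup_{t\in\R}\sum_{i\in\mathbb Z}\norm{(w^*-p)(t-iP)}\leq\kappa,\qquad\sum_{i\geq1}\norm{x^*(T-iP)}\leq\kappa.
\end{equation}
For a sequence $\sigma_i\in\{-1,0,1\}$, $i\geq1$, the series $z_\sigma\triangleq\sum_i\sigma_iz^*(\cdot-iP)$ converges locally uniformly to a trajectory.

Call $\sigma$ \emph{separated} if, for some $k$ and some $\beta\in\R^k$, the sets $\{i\beta:\sigma_i=1\}$ and $\{i\beta:\sigma_i=-1\}$ have disjoint closures in the torus $\R^k/\mathbb Z^k$.

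\begin{lem}\label{lem:train}
The trajectory $z_\sigma$ has $d\leq\epsilon\leq1+\kappa$. If $\sigma$ is separated, then $d\leq\frac12+\kappa$. Moreover,
\begin{equation}\label{eq:X}
\norm{e(iP)-X_i-\sigma_ix^*(T)}\leq\kappa,
\end{equation}
where $X_i$ depends only on $\sigma_1,\dots,\sigma_{i-1}$.
\end{lem}
\begin{proof}
By \eqref{eq:P}, the input is within $\kappa$ of $\sum_i\sigma_ip(\cdot-iP)$, whose terms have disjoint supports. This bounds $\epsilon$.

The pulses with index at least $i$ produce no output up to time $iP$. Let $X_i$ be the contribution of the earlier pulses to $x(iP+T)$, minus the prediction. Then \eqref{eq:X} follows from the last bound in \eqref{eq:P}.

If $\sigma$ is separated, there is a continuous $g:\R^k/\mathbb Z^k\to[-1,1]$ with $g(i\beta)=\sigma_i$ whenever $\sigma_i\neq0$. Put $s(t)\triangleq\frac12\sum_{i\in\mathbb Z}g(i\beta)p(t-iP)$. Then $s(t)=\Phi(t/P,\beta t/P)$, where
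\[
\Phi(\vartheta,\varphi)\triangleq\tfrac12\sum_{i\in\mathbb Z}g\big(\varphi-(\vartheta-i)\beta\big)\,p\big(P(\vartheta-i)\big)
\]
is continuous and $1$-periodic in each variable. By the Stone--Weierstrass theorem, $s$ is a uniform limit of members of $\mathcal S$. Since $|\sigma_i-g(i\beta)/2|\leq\frac12$ for all $i\geq1$, it follows that $d\leq\frac12+\kappa$.
\end{proof}

The next proof stores signs in the digits of a frequency. This is the classical way of interpolating data on lacunary sets by almost periodic functions \citep[see][]{GH}.

\begin{lem}\label{lem:low}
Under Asms.~\ref{a1}--\ref{a4}, let a predictor guarantee $a\epsilon+bd$ with budget $f$.
\begin{enumerate}
\item[(a)] If $f(t)=o(t)$, then $a+b\geq\rho_0$.
\item[(b)] If $\liminf_{t\to\infty}f(t)/\log t<\infty$, then $a+b/2\geq\rho_0$.
\item[(c)] If $a=0$, $f$ is eventually bounded by a power of $\log t$, and the predictor also guarantees $b'd$ with budget $0$, then $b+b'\geq4\rho_0$.
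\end{enumerate}
\end{lem}
\begin{proof}
Given a set $I$ of indices, put $\sigma_i=0$ outside $I$. For $i\in I$, choose $\sigma_i=\pm1$ recursively so that $\norm{X_i+\sigma_ix^*(T)}\geq\norm{x^*(T)}$; the triangle inequality makes this possible. By \eqref{eq:X},
\begin{equation}\label{eq:bad}
\norm{e(iP)}\geq\rho_0-2\kappa,\qquad i\in I.
\end{equation}

(a) Let $I$ contain all indices. Infinitely many of the instants in \eqref{eq:bad} lie outside $E$, so $\rho_0-2\kappa\leq(a+b)(1+\kappa)$. Let $\kappa\to0$.

(b) Choose an integer $M\geq2$ with $M/\log4>\liminf f(t)/\log t$, and let
\[
I=\{M4^j+k:\ j\geq1,\ 0\leq k<M\}.
\]
Up to time $t$, \eqref{eq:bad} holds at $(M/\log4)\log t-O(1)$ instants. Again, infinitely many of them lie outside $E$.

To see that $\sigma$ is separated, put
\[
\beta_k\triangleq\sum_{j\geq1}(1-\sigma_{M4^j+k})4^{-j-1},\qquad\beta\triangleq\frac1M(1,\beta_0,\dots,\beta_{M-1}).
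\]
Modulo $1$, the number $4^j\beta_k$ lies in $[0,\frac16]$ if $\sigma_{M4^j+k}=1$, and in $[\frac12,\frac23]$ otherwise. Consider two indices of opposite sign. If their residues modulo $M$ differ, the points $i\beta$ are at least $1/M$ apart in the first coordinate. If both residues equal $k$, they are at least $\frac13$ apart in the coordinate belonging to $\beta_k$.

Lemma~\ref{lem:train} now gives $\rho_0-2\kappa\leq a(1+\kappa)+b(\frac12+\kappa)$. Let $\kappa\to0$.

(c) Choose an integer $k\geq2$ with $f(t)=o((\log t)^k)$, and put $Q=4k$. For a set $B$ of $k$ positive integers, write $i(B)\triangleq\sum_{j\in B}Q^j$. The signs are fixed in stages. A stage starts with an integer $J$, initially $1$, and with the signs fixed on an initial segment of indices below $Q^J$.

Extend these signs to a trial sequence, equal to $-1$ at every $i(B)$ with $B\subset[J,\infty)$ and to $0$ at the other new indices. Finitely many signs do not affect $d$, and a sequence without the value $1$ is separated. Hence the trial trajectory has $d\leq\frac12+\kappa$.

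The number of instants $i(B)P\leq t$ with $B\subset[J,\infty)$ grows like $(\log t)^k$, which exceeds the budget by an unbounded amount. At one of them, therefore, the trial error is at most $b(\frac12+\kappa)+\kappa$. Select the corresponding set $B$. Keep the trial signs before $i(B)$, set $\sigma_{i(B)}=1$, and start the next stage with $J=1+\max B$.

The trial sequence and the final sequence have the same $X_{i(B)}$. Applying \eqref{eq:X} to both shows that the final trajectory satisfies
\begin{equation}\label{eq:flip}
\norm{e(i(B)P)}\geq2\rho_0-5\kappa-b(\tfrac12+\kappa)
\end{equation}
for each of the infinitely many selected sets $B$.

It remains to check that the final sequence is separated. Let $U$ be the union of the selected sets and $\beta\triangleq\frac1{2k}\sum_{j\in U}Q^{-j}$. Since $2k$ divides $Q$, every set $B'$ of $k$ positive integers satisfies
\[
i(B')\beta\equiv\frac{\#(B'\cap U)}{2k}+\gamma\pmod1,\qquad0\leq\gamma\leq\frac1{2(Q-1)}\leq\frac1{6k}.
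\]
If $\sigma_{i(B')}=1$, then $B'\subset U$. If $\sigma_{i(B')}=-1$, let $J$ and $B$ belong to the stage that fixed this sign. Then $B'\subset[J,\max B]$ and $B'\neq B$, so $B'\cap U=B'\cap B$ has at most $k-1$ elements. The two signs thus correspond to the disjoint arcs $[\frac12,\frac12+\frac1{6k}]$ and $[0,\frac12-\frac1{3k}]$.

Consequently, the right-hand side of \eqref{eq:flip} is at most $b'(\frac12+\kappa)$. Let $\kappa\to0$.
\end{proof}

When $\rho=\rho_0$, the upper and lower bounds meet.

\begin{thm}\label{thm:sharp}
Let Asms.~\ref{a1}--\ref{a4} hold. Suppose that the plant is minimum-phase, or that errors are measured in the maximum norm. Let $a,b\geq0$.
\begin{enumerate}
\item[(a)] If $f(t)/\log t\to\infty$ and $f(t)=o(t)$, then $a\epsilon+bd$ can be guaranteed with budget $f$ if and only if $a+b\geq\rho$.
\item[(b)] If $\liminf f(t)/\log t<\infty$, then it can be guaranteed with budget $f$ if and only if $a+b/2\geq\rho$.
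\item[(c)] Let $f(t)/\log t\to\infty$, with $f$ eventually bounded by a power of $\log t$, and let $b'\geq b$. One predictor can guarantee both $bd$ with budget $f$ and $b'd$ with budget $0$ if and only if $b\geq\rho$ and $b+b'\geq4\rho$.
\end{enumerate}
\end{thm}
\begin{proof}
Necessity follows from Lemmas~\ref{lem:rho} and~\ref{lem:low}. Sufficiency in (a) follows from Theorem~\ref{thm:main}, since $d\leq\epsilon$. In (b), use Theorem~\ref{thm:all} with $\theta=0$ if $a\geq\rho$, and with $\theta=1-a/\rho$ otherwise.

In (c), Theorem~\ref{thm:main} gives the pair $(b,b')=(\rho,3\rho)$, and Theorem~\ref{thm:all} with $\theta=1$ gives $(2\rho,2\rho)$. Convex combinations of the two predictions give $(b,4\rho-b)$ for $\rho\leq b\leq2\rho$. Every pair in (c) is componentwise at least as large as one of these.
\end{proof}

\section{Comparisons}\label{sec:comp}
The predictors of \citet{Lec}, \citet{Sanz} and \citet{CG} are linear. The next lemma shows that, when $\rho_0>0$, no increase in order, memory or gain would give them the bounds \eqref{eq:main}.

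\begin{lem}\label{lem:lin}
Let Asms.~\ref{a1}--\ref{a4} hold. Suppose that, for $u=0$, each prediction is a continuous linear function of $y\in C([0,t])$, possibly depending on $t$, and that the errors are bounded along every trajectory with bounded input. If the predictor guarantees $a\epsilon+bd$ with a budget $f(t)=o(t)$, then $a\geq\rho_0$, whatever the value of $b$.
\end{lem}
\begin{proof}
See \ref{app:B}.
\end{proof}

The first bound in \eqref{eq:main} is never larger than \eqref{eq:CG}. The second can be larger if $c_{\rm obs}<3\rho$. In that case, give weight $\theta$ to the prediction of Theorem~\ref{thm:main} and weight $1-\theta$ to the one described after Theorem~\ref{thm:guess}. The resulting bounds are $\rho[(1-\theta)\epsilon+\theta d]$ outside $E$ and $\rho[(1-\theta)\epsilon+3\theta d]$ at all instants. Both improve \eqref{eq:CG} if $(1+2\theta)\rho<c_{\rm obs}$. For minimum-phase plants such a $\theta>0$ always exists, because Lemma~\ref{lem:rho}(c) gives $\rho\leq\mu T^{r+2}/(r+2)!$.

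\subsection{Numerical example}
The example of \citet{CG} has
\[
A=\begin{bmatrix}0&1\\-9&3\end{bmatrix},\qquad B_u=B_\omega=\begin{bmatrix}0\\1\end{bmatrix},\qquad r=3,\qquad\alpha\delta=6.87\cdot10^5.
\]
Take $y=x$, $T=h=0.5$ and the Euclidean norm. Then $c_{\rm obs}\approx1.19\cdot10^{-3}$, in agreement with their bound $0.00356\,\Omega^4$ for $\omega(t)=3\sin\Omega t$.

The plant has no invariant zeros. Both entries of $e^{As}B_\omega$, and hence of $G(s)$, are nonnegative on $[0,0.5]$. Lemma~\ref{lem:rho}(c) therefore gives
\[
\rho=\Big\Vert\sum_{j\geq0}\frac{T^{j+5}}{(j+5)!}A^jB_\omega\Big\Vert\approx3.24\cdot10^{-4}.
\]
Table~\ref{tab} lists the resulting bounds, which are evaluated from the formulas and not by simulation. Here $3\rho<c_{\rm obs}$, so Theorem~\ref{thm:main} improves \eqref{eq:CG} whenever $\epsilon_r>0$, even at the exceptional instants.

\begin{table}[ht]
\centering
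\begin{tabular}{|l|cc|}
\hline
&Any disturbance in Asm.~\ref{a1}&$\omega=3\sin\Omega t$\\
\hline
\citet{CG}&$1.19\cdot10^{-3}\,\epsilon_r$&$3.56\cdot10^{-3}\,\Omega^4$\\
Thm.~\ref{thm:main}, outside $E$&$3.24\cdot10^{-4}\,d$&$0$\\
Thm.~\ref{thm:main}, all instants&$9.71\cdot10^{-4}\,d$&$0$\\
Thm.~\ref{thm:all} with $\theta=1$, all instants&$6.47\cdot10^{-4}\,d$&$0$\\
\hline
\end{tabular}
\caption{Asymptotic error bounds. Recall that $d\leq\epsilon_r$.}\label{tab}
\end{table}

\section{Conclusions}\label{sec:con}
Under Asms.~\ref{a1}--\ref{a4}, the observer bound $c_{\rm obs}\epsilon_r$ can be replaced by $\rho d$ outside a set of instants of barely more than logarithmic size, with $3\rho d$ valid on that set. For minimum-phase plants and for the maximum norm, Theorem~\ref{thm:sharp} shows that the logarithmic threshold is exact and identifies the best constants. In the remaining cases, the upper and lower constants differ by the factor $\rho/\rho_0\leq2$.

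The results are asymptotic and, like \eqref{eq:CG}, assume an exact model and a noise-free output. The predictors use growing memory and large families of guesses. Efficient implementations and measurement noise have not been addressed.

\appendix
\section{Proofs of Lemmas~\ref{lem:zero} and~\ref{lem:rho}}\label{app:A}
\begin{proof}[Proof of Lemma~\ref{lem:zero}]
If $R(0)(x_0,\omega_0)=0$, then $(x_0,\omega_0,0,\dots,0)$ lies in the kernels of $\bar A$ and $\bar C$, so it vanishes by observability. Thus $R(0)$ has full column rank. The Smith form then gives a polynomial matrix $V$ with $V(s)R(s)=\pi(s)I$, where $\pi$ is a nonzero polynomial whose roots are the invariant zeros.

On an interval where $y=0$, one has $R(d/dt)(x,\omega)=0$, and hence $\pi(d/dt)(x,\omega)=0$ in the sense of distributions. So $(x,\omega)$ belongs to a fixed finite-dimensional space of exponential polynomials whose exponents are invariant zeros. It extends analytically to a member of $\mathcal Z$. If also $w=0$ on the interval, this member is zero by observability, which proves the norm property.

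The space $\mathcal Z$ is invariant under differentiation. Under Asm.~\ref{a4}, it is the direct sum of the stable and antistable spectral subspaces of that operator. Translation invariance and equivalence of norms give \eqref{eq:dich}, using the norms $\norm w_{[t_1,t_1+1]}$ and $\norm w_{[t_2-1,t_2]}$. For minimum-phase plants, the antistable subspace is trivial.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rho}]
(a) Apply \eqref{eq:rho} to a trajectory from \eqref{eq:rho0} and to its negative. They have the same record, so $\rho_0\leq\rho$.

Next, fit a trajectory with zero input to $y$ on $[-\ell,-\ell+1]$ by least squares. By observability, this estimates $\eta(-\ell+1)$ with error at most $C'\norm w_{[-\ell,0]}$, where $C'$ does not depend on $\ell\geq1$. Taking $\ell=1$ and using \eqref{eq:sol} gives $\rho<\infty$.

The design of \citet[Lemma~2]{CG} provides an observer, and a positive definite quadratic form $\mathcal V$ of its error $e_\eta$, such that $\dot{\mathcal V}+2\delta\mathcal V\leq\norm w^2$ and $\alpha\norm{Ke_\eta}^2\leq\mathcal V$. Start that observer at $-\ell+1$ from the least-squares estimate. Then
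\[
\alpha\norm{Ke_\eta(0)}^2\leq\Big(\frac1{2\delta}+O(e^{-2\delta\ell})\Big)\norm w_{[-\ell,0]}^2.
\]
The integral in \eqref{eq:sol} is bounded by $\mu T^{r+2}\norm w_{[0,T]}/(r+2)!$. Letting $\ell\to\infty$ gives $\rho\leq c_{\rm obs}$.

(b) Let $z$ be a trajectory with $\norm w_{[-\ell,T]}\leq1$ and $y=0$ on $[-\ell,0]$. Write $z=\zeta^-+\zeta^+$ on $[-\ell,0]$, and put $\gamma=Ce^{-\lambda\ell/2}$. Extend $z-\zeta^-$ to $(-\infty,T]$ by $\zeta^+$. Its output vanishes on $(-\infty,0]$. By \eqref{eq:dich}, its input is bounded by $\gamma$ before $-\ell/2$ and by $1+\gamma$ afterwards. Hence $\norm{x(T)}\leq\rho_0(1+\gamma)+\gamma$.

Given $c>\rho_0$ and $\ell$ large, any two trajectories with the same record on $[-\ell,0]$ therefore satisfy
\begin{equation}\label{eq:pair}
\norm{x(T)-x'(T)}\leq c\big(\norm w_{[-\ell,T]}+\norm{w'}_{[-\ell,T]}\big).
\end{equation}
Predicting with the least-input solution, its input held constant after time $0$, gives $\rho\leq2c$. For the maximum norm, define the $i$th entry of $\Psi$ as the infimum of $x_i'(T)+c\norm{w'}_{[-\ell,T]}$ over the trajectories with the given record. By \eqref{eq:pair}, it lies within $c\norm w_{[-\ell,T]}$ of $x_i(T)$, so $\rho\leq c$.

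(c) By \eqref{eq:dich}, the trajectories in \eqref{eq:rho0} vanish on $(-\infty,0]$. The formula for $\rho_0$ follows from \eqref{eq:sol} by duality, after approximating the maximizing input in $L^1$ by continuous inputs that are bounded by $1$ and vanish at $0$.

Let $\tilde\eta$ be the state of the least-input solution on $[-\ell,0]$. By \eqref{eq:dich}, $\norm{\eta(0)-\tilde\eta(0)}\leq2Ce^{-\lambda\ell}\norm w_{[-\ell,0]}$. Hence $\Psi=K\tilde\eta(0)$ satisfies \eqref{eq:rho} with $c=\rho_0+O(e^{-\lambda\ell})$.
\end{proof}

\section{Proof of Lemma~\ref{lem:lin}}\label{app:B}
Write $e(t)=\mathcal E_t(\eta(0),w)$. Each $\mathcal E_t$ is a bounded linear map on the Banach space of initial states and bounded continuous inputs, with the sum norm, and it involves $w$ only on $[0,t+T]$. By the uniform boundedness principle, $\Gamma\triangleq\sup_t\norm{\mathcal E_t}<\infty$.

Take $\kappa,z^*,P,p$ as in Section~\ref{sec:low}, and put $\Pi_0=4P/\kappa$. For $\Pi\in[\Pi_0,2\Pi_0]$, let $p_\Pi\triangleq\sum_{i\in\mathbb Z}p(\cdot-i\Pi)$, and let $\bar p$ be the average of $p_\Pi$ over $\Pi$. Then
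\begin{equation}\label{eq:avg}
\norm{\bar p-p}_\R\leq\kappa.
\end{equation}
Indeed, $p_\Pi(\tau)=p(\tau)$ for $|\tau|\leq P/2$. For other $\tau$, one has $p(\tau)=0$, and $p_\Pi(\tau)\neq0$ requires $\big||\tau|-i\Pi\big|<P/2$ for some $i\geq1$. This forces $i_0\leq i\leq4i_0$, where $i_0=(|\tau|-P/2)/(2\Pi_0)$. Each such $i$ accounts for an interval of values of $\Pi$ of length at most $P/i_0$. Their total length is at most $4P=\kappa\Pi_0$, which proves \eqref{eq:avg}.

Every translate of $p_\Pi$ has $\epsilon\leq1$ and $d=0$, and the translates form a compact set. Apply the guarantee, with zero initial state, to finite nets of this set. A finite union of exceptional sets has density zero, and $\norm{\mathcal E_t}\leq\Gamma$. Refining the net therefore gives
\[
\limsup_{N\to\infty}\frac1N\sum_{t=1}^N\norm{\mathcal E_t(0,p_\Pi(\cdot-t))}\leq a.
\]
The restriction of $p_\Pi(\cdot-t)$ to $[0,t+T]$ depends continuously on $\Pi$, so $\mathcal E_t$ commutes with the average over $\Pi$. By the triangle inequality and the reverse Fatou lemma, the same bound holds with $\bar p$ in place of $p_\Pi$.

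On the other hand, $z^*(\cdot-t)$ has zero output on $[0,t]$, so the linear prediction is zero and
\[
\mathcal E_t\big(\eta^*(-t),w^*(\cdot-t)\big)=x^*(T).
\]
Since $\eta^*(-t)\to0$ and $\norm{w^*-\bar p}_\R\leq2\kappa$, it follows that $\rho_0-\kappa\leq a+2\Gamma\kappa$. The constant $\Gamma$ does not depend on $\kappa$, so $a\geq\rho_0$. \qed

\end{document}
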